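# Sharp Iteration Bounds for the Conjugate Gradient Method inside Renegar's Barrier Method

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1

Renegar [11] analyzed a barrier method for the system

$$Ax=b,\qquad x\in C,$$

where $C$ is a convex cone and the Newton equations are solved by the conjugate gradient method (CG). Let $\nu$ be the barrier parameter and $\kappa$ the condition number of the system. He proved that $O(\nu\kappa\log\nu)$ CG iterations suffice for one Newton step, and $O(\nu^{3/2}\kappa\log\nu\,\log(\nu+\kappa))$ for the whole method.

We determine how far these bounds can be lowered. As in [11], CG runs in exact arithmetic, without a preconditioner, from the initial iterate zero, to a fixed tolerance. For the standard barriers and large $\nu$ and $\kappa$, the worst case for one Newton step is as follows.

| Cone | CG iterations |
|---|---|
| $\mathbb R^\nu_+$ | $\Theta(\min\{\nu,(\nu\kappa)^{2/3}\})$ |
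| positive semidefinite matrices of order $\nu$ | $\Theta(\min\{\nu^2,(\nu\kappa)^{4/5}\})$ |
| $\mathbb R^\nu_+$ with at least $\nu\kappa$ free variables | $\Theta(\nu\kappa)$ |

All three entries come from one quantity, which counts the long axes of Dikin ellipsoids. It gives an upper bound for every logarithmically homogeneous barrier. It gives a lower bound whenever non-negativity constraints account for at least half of $\nu$.

For the whole method we reduce the bound to $O(\nu^{3/2}\kappa\log 2\kappa)$. For large $\nu$ and $\kappa$ with $\nu\ge\log_2^2(\nu\kappa)$, we construct a second-order cone system on which every run that uses the stopping rule of [11] attains this bound, whatever errors it makes within its tolerance.

### 1.2

Let $X,Y$ be finite-dimensional Euclidean spaces and $C\subseteq X$ a closed convex cone with non-empty interior $C^\circ$. The cone may contain lines. Throughout, $\phi$ is a self-concordant barrier for $C$ satisfying $\phi(\alpha x)=\phi(x)-\nu\ln\alpha$, where $\nu\ge1$. We use the usual normalization of self-concordance. The factor 12 in [11] affects only constants, and the quantity $K^2$ there is of order $\nu$.

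Put $\|(A,b)\|:=\max\{\|A\|,\|b\|\}$. Let $\rho(A,b)$ be the distance in this norm to the inconsistent systems, and let

$$\kappa=\operatorname{relcond}(A,b):=\|(A,b)\|/\rho(A,b)\ \ge1 .$$

Define

$$F(x):=\phi(x)-\ln(1-\|x\|^2),$$

$$f(x,s,t):=F(x)-\ln s-\ln(1-s)-\ln t-\ln(2-t).$$

If $\check x$ minimizes $F$, then $w_0:=(\check x,\frac12,1)$ minimizes $f$. Set

$$\bar A(x,s,t):=Ax-sb-t(A\check x-\tfrac12b),\qquad c:=(0,0,1).$$

For $\mu\ge0$, the central point $z_\mu=(x_\mu,s_\mu,t_\mu)$ minimizes $\mu t+f$ on the nullspace of $\bar A$.

Write $g_w,H_w$ for the gradient and Hessian of $f$, and put

$$\|v\|_w:=\langle v,H_wv\rangle^{1/2},\qquad \|v\|_w^*:=\langle v,H_w^{-1}v\rangle^{1/2}.$$

We call $w$ *close* to $z_\mu$ if $\|z_\mu-w\|_w\le\frac14$.

### 1.3

The Newton step at $w$ is $-H_w^{-1}(\mu c+g_w+\bar A^Ty)$, where

$$M_wy=\bar A\big(w-H_w^{-1}(\mu c+g_w)\big),\qquad M_w:=\bar AH_w^{-1}\bar A^T. \tag{1}$$

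An error $\Delta y$ changes the step by a vector whose $\|\cdot\|_w$-norm is $\|\Delta y\|_{M_w}:=\langle\Delta y,M_w\Delta y\rangle^{1/2}$.

For $0<\gamma\le1$, let $N_\gamma(w,\mu)$ be the number of iterations after which CG, started at zero, first has error at most $\gamma$ in this norm. Equivalently,

$$N_\gamma(w,\mu)=\min\{\deg p;\ p(0)=1,\ \|p(M_w)y\|_{M_w}\le\gamma\}. \tag{2}$$

We prove lower bounds for $\gamma=1$. They then hold for every smaller tolerance, and for every method whose iterates lie in the same Krylov spaces.

### 1.4

For $x\in C^\circ$, let $h_1(x)\ge h_2(x)\ge\cdots$ be the eigenvalues of $(\nabla^2\phi(x)+I)^{-1/2}$, followed by zeros. We call them the *axes* at $x$. Define

$$W_\phi(T):=\max\{d;\ h_d(x)\ge d/T\text{ for some }x\in C^\circ\text{ with }\|x\|<1,\ \|\nabla\phi(x)\|\le T\},$$

with value zero if there is no such $d$. This function is non-decreasing and is at most $T$. It does not involve $A$ or $b$.

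Constants, including $c_1,c_2,c_3$ and the thresholds in "sufficiently large," are universal unless we say otherwise.

**Theorem 1.1** *If $\kappa<\infty$ and $w$ is close to $z_\mu$, then*

$$N_\gamma(w,\mu)=O\Big(\big(1+W_\phi(c_1\nu\kappa)\big)\log\tfrac2\gamma\Big).$$

*In particular, $N_\gamma(w,\mu)=O(\nu\kappa\log\frac2\gamma)$.*

**Proof:** See §2. □

**Theorem 1.2** *Assume $C=C_0\times\mathbb R^n_+$, and that $\phi$ is the sum of a barrier for $C_0$ and the standard barrier for $\mathbb R^n_+$. Assume $\nu$ is sufficiently large and $n\ge\nu/2$. Let $T\ge\nu$ satisfy $W_\phi(T)\ge8$, and let $0<t^*\le c_2\nu/T$.*

*There are a system with $\kappa=\Theta(T/\nu)$ and a value $\mu>0$ with $t_\mu=t^*$ such that*

$$N_1(z_\mu,\mu')\ge\tfrac12W_\phi(T)-3\qquad\text{for all }\mu'\in[\mu,\tfrac54\mu].$$

**Proof:** See §3. □

One may take $t^*$ of order $1/\kappa$. The method of [11] continues until $t$ is of order $1/(\nu\kappa)$, so the hard point lies on the part of the trajectory that it follows.

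For a given cone and barrier, let $\mathcal N(\kappa)$ be the supremum of $N_\gamma(w,\mu)$ over all $Y$, all systems with condition number at most $\kappa$, all $\mu\ge0$, and all $w$ close to $z_\mu$.

**Corollary 1.3** *Fix $\gamma\in(0,1]$, on which the hidden constants may depend. Use the standard barriers, and let $\nu$ and $\kappa$ be sufficiently large.*

*(a) If $C$ is a product of $\nu/r$ cones of positive semidefinite matrices of order $r$, with the trace inner product, then*

$$\mathcal N(\kappa)=\Theta\big(\min\{\nu r,\ r^{1/3}(\nu\kappa)^{2/3},\ (\nu\kappa)^{4/5}\}\big).$$

*(b) If $C=\mathbb R^{n_0}\times\mathbb R^\nu_+$, then*

$$\mathcal N(\kappa)=\Theta\big(\min\{n_0,\nu\kappa\}+\min\{\nu,(\nu\kappa)^{2/3}\}\big).$$

**Proof:** See §4. □

The cone in (b) is the running example of [11]. When there are no free variables, the bound of [11] never improves on the dimension $\nu$. The corollary shows that CG nevertheless needs only $o(\nu)$ iterations whenever $\kappa=o(\sqrt\nu)$, and that this threshold is exact.

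### 1.5

A *run* consists of parameters and points $\mu_1,\mu_2,\dots$ and $w_0,w_1,\dots$ such that

$$\mu_1=\Theta(1),\qquad \mu_{i+1}/\mu_i=1+\Theta(\nu^{-1/2}),\qquad w_{i-1}\text{ is close to }z_{\mu_i}.$$

It stops at the first point whose $t$-coordinate is at most a fixed constant times $1/(\nu\kappa)$, as suggested by [11, Theorem 1.9]. Its *cost* is $\sum_iN_\gamma(w_{i-1},\mu_i)$. In statements about runs, constants may depend on $\gamma$ and on the constants in this definition.

**Theorem 1.4** *Every run has cost $O(\nu^{3/2}\kappa\log2\kappa)$.*

**Proof:** See §2. □

Theorem 1.2 does not give a matching lower bound. An inexact run need not visit any central point, and its errors alter both sides of the later equations (1). We need an example that is hard throughout the neighborhood of the trajectory.

**Theorem 1.5** *Let $\bar\kappa\ge1$, and let $\nu$ be a sufficiently large integer with $\nu\ge\log_2^2(\nu\bar\kappa)$. There are a product of second-order cones and half-lines, whose standard barrier has parameter $\nu$, and a system with $\kappa=\Theta(\bar\kappa)$, such that*

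$$N_1(w,\mu)=\Omega(\nu\kappa)\qquad\text{for every }\mu\ge c_3\nu\text{ and every }w\text{ close to }z_\mu .$$

*At these points $M_w^{1/2}$ has condition number $\Omega(\nu\kappa)$. If $\bar\kappa$ is sufficiently large, every run has cost $\Omega(\nu^{3/2}\kappa\log\kappa)$.*

**Proof:** See §5. □

Thus the condition number estimate [11, Corollary 1.3] is sharp. In the iteration bounds [11, (27) and (32)], the barrier parameter can be removed from the logarithms, and for general cones nothing more can be removed.

The second-order cones in Theorem 1.5 have large dimension, and an adaptive stopping rule could finish sooner on this example. For the orthant and the semidefinite cone, our lower bounds concern single Newton steps. We make no claim about warm starts or preconditioners.

### 1.6

Peña and Renegar [10] and Peña [9] obtained further upper bounds on the conditioning of the equations in such methods. Nunez and Freund [8] bounded primal and dual central points in terms of $\kappa$, and Proposition 2.1 is an estimate of that kind.

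For linear equations alone, lower bounds go back to Nemirovsky [5]. Dereziński, Epperly and Meyer [2] and Shamir [12] have proved lower bounds for randomized algorithms, and Velikanov and Yarotsky [15] give tight CG rates under power-law spectral assumptions. Those results allow the matrix and right-hand side to be chosen freely. Here both must arise from the barrier method, on a system whose condition number may be far smaller than that of $M_w^{1/2}$. We know of no earlier lower bound in terms of $\nu$ and $\kappa$ jointly.

Our upper bound removes large eigenvalues as in Axelsson and Lindskog [1]. For the orthant, the upper bound follows, up to a logarithm, by combining [11] with the trace argument of Spielman and Woo [14]. The nodes in Lemma 3.1 adapt those of Špalek [13]. Section 6 uses the Kato–Rosenblum theorem [3] and a logarithmic integral estimate in the spirit of [4].

## 2 Proofs of Theorems 1.1 and 1.4

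### 2.1

The barrier $f$ has parameter at most $\vartheta:=\nu+5$. We use three standard facts [7], [6, Chapter 4].

- **(S1)** If $r:=\|w'-w\|_w<1$, then $w'$ is in the domain of $f$, $(1-r)^2H_w\preceq H_{w'}\preceq(1-r)^{-2}H_w$, and $\|g_{w'}-g_w\|^*_w\le r/(1-r)$.
- **(S2)** If $u$ is in the closure of the domain, then $\langle g_w,u-w\rangle\le\vartheta$. If also $\langle g_w,u-w\rangle\ge0$, then $\|u-w\|_w\le3\vartheta$.
- **(S3)** If $\bar Aw=0$ and $r:=\|\mu c+g_w+\bar A^Ty\|_w^*\le\frac14$ for some $y$, then $\|z_\mu-w\|_w\le2r$.

We also use [11, Theorem 4.1], which states that

$$\rho(A,b)=\inf\{\|\delta\|;\ Ax-sb\ne\delta\text{ whenever }x\in C^\circ,\ s>0,\ \|x\|+s<1\}. \tag{3}$$

Finally, with $\lambda=\lambda(x):=2/(1-\|x\|^2)$,

$$\nabla F=\nabla\phi+\lambda x,\qquad \nabla^2F=\nabla^2\phi+\lambda I+\lambda^2xx^T,$$

$$\nabla^2\phi(x)\,x=-\nabla\phi(x),\qquad\langle\nabla\phi(x),x\rangle=-\nu. \tag{4}$$

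### 2.2

Scaling $(A,b)$ does not change $N_\gamma$, so in this section we assume $\|(A,b)\|=1$. Define $y_\mu$ by $\mu c+g_{z_\mu}+\bar A^Ty_\mu=0$. Taking the inner product of this equation with $z_\mu$ gives

$$\lambda(x_\mu)+\frac{s_\mu}{1-s_\mu}+\frac{t_\mu}{2-t_\mu}+\mu t_\mu=\nu+4. \tag{5}$$

**Proposition 2.1** *Let $w$ be close to $z_\mu$, and let $y$ solve (1). Each of $\|M_w^{-1/2}\|$, $\|y_\mu\|$, $\|y\|$ and $\|\nabla\phi(x_\mu)\|$ is $O(\nu\kappa)$.*

*If all but $j$ eigenvalues of $M_w$ are at most $a^2$, where $a>0$, then*

$$N_\gamma(w,\mu)\le j+O\big((1+a\nu\kappa)\log\tfrac2\gamma\big).$$

**Proof:** See Subsection 2.3. The bound on $\|M_w^{-1/2}\|$ is [11, Theorem 1.1]. □

**Proof of Theorem 1.1:** Choose $c_1\ge1$ so that $\|\nabla\phi(x_\mu)\|\le T:=c_1\nu\kappa$. With $d:=W_\phi(T)+1$, we have $h_d(x_\mu)<d/T$.

The operator $M_{z_\mu}$ is $A\nabla^2F(x_\mu)^{-1}A^T$ plus a term of rank at most two. Since $\nabla^2F\succeq\nabla^2\phi+I$, (S1) shows that all but $d+1$ eigenvalues of $M_w$ are $O(d^2/T^2)$. Apply Proposition 2.1. □

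**Proof of Theorem 1.4:** The $t$-component of the equation defining $y_\mu$ gives $1/t_\mu\ge\mu-O(\nu\kappa)$. Hence all parameters in a run are $O(\nu\kappa)$. There are therefore $O(\sqrt\nu\log2\kappa)$ steps with $\mu\ge\nu/6$, each of cost $O(\nu\kappa)$.

Suppose $0<\mu<\nu/6$. We have

$$\langle g_{z_\mu}-g_{w_0},z_\mu-w_0\rangle=\mu(1-t_\mu).$$

By convexity, the $x$-, $s$- and $t$-contributions to the left side are each non-negative. The $s$-contribution is

$$\tfrac12\Big(\frac{s_\mu}{1-s_\mu}+\frac{1-s_\mu}{s_\mu}-2\Big).$$

Thus $t_\mu\le1$ and $s_\mu/(1-s_\mu)\le2\mu+2$. Now (5) gives $\lambda(x_\mu)\ge\nu/2$, so all but two eigenvalues of $M_w$ are $O(1/\nu)$. By Proposition 2.1, such a step costs $O(\sqrt\nu\,\kappa)$. There are $O(\sqrt\nu\log2\nu)$ such steps, and their total cost is $O(\nu^{3/2}\kappa)$. □

### 2.3

**Proof of Proposition 2.1:** Write $z=z_\mu$. For a unit vector $e\in Y$, (3) provides $u=(x,s,0)$ in the closure of the domain with $\bar Au=e/(2\kappa)$. Then

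$$\langle g_z,u-z\rangle=\mu t_\mu-\langle y_\mu,e\rangle/(2\kappa).$$

By (S2), $\|y_\mu\|\le2\kappa\vartheta$. If the sign of $e$ is chosen so that $\langle y_\mu,e\rangle\le0$, then (S2) also gives

$$1/(2\kappa)=\langle\bar A^Te,u-z\rangle\le3\vartheta\|e\|_{M_z}.$$

Together with (S1), this bounds $\|M_w^{-1/2}\|$.

Next,

$$M_w(y-y_\mu)=\bar A\big(w-z-H_w^{-1}(g_w-g_z)\big).$$

Since $\|M_w^{-1}\bar Av\|_{M_w}\le\|v\|_w$ for all $v$, we get $\|y-y_\mu\|_{M_w}=O(1)$, and hence $\|y\|=O(\nu\kappa)$. Also, by (5),

$$\|\nabla\phi(x_\mu)\|\le\|A^Ty_\mu\|+\lambda(x_\mu)=O(\nu\kappa).$$

For the last assertion, use $p=p_1p_2p_3$ in (2), where each factor equals one at zero. Let $p_1$ have as its roots the eigenvalues exceeding $a^2$. Then $\deg p_1\le j$ and $|p_1|\le1$ on $[0,a^2]$. Let $p_2$ be the classical polynomial of degree $l$ given by

$$p_2(\sigma^2)=\frac{a\sin((2l+1)\arcsin(\sigma/a))}{(2l+1)\sigma}.$$

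Then $\|(p_1p_2)(M_w)y\|_{M_w}\le a\|y\|/(2l+1)$, which is at most one for some $l=O(1+a\nu\kappa)$. Finally, a Chebyshev polynomial $p_3$ of degree $O((1+a\nu\kappa)\log\frac2\gamma)$ has absolute value at most $\gamma$ at all eigenvalues not exceeding $a^2$. □

## 3 Proof of Theorem 1.2

### 3.1

We begin with two observations that are also used in §5.

First, every linear map $\bar A$ with $\bar Aw_0=0$ comes from a system $(A,b)$, read off from its $x$- and $s$-columns. Replacing $\bar A$ by $P\bar A$, with $P$ invertible, preserves the central trajectory. It replaces $M_w$ by $PM_wP^T$ and $y$ by $P^{-T}y$. By (3), it changes $\kappa$ by a factor of at most $\|P\|\|P^{-1}\|$.

Second, one equation suffices to place a central point at a prescribed $x^*\in C^\circ$. Assume $\nu\ge4$, $\|x^*\|^2\le\frac13$, $0\le t^*\le\frac12$ and $t^*\|\nabla F(x^*)\|\le\nu/4$. Put

$$a:=-\langle\nabla F(x^*),x^*\rangle\in[\nu-1,\nu],\qquad \check a:=-\langle\nabla F(x^*),\check x\rangle .$$

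By continuity, there is $s^*\in(\frac12,1)$ such that

$$\beta\,(s^*-t^*/2)=a-\check at^*,\qquad\text{where }\beta:=\frac1{1-s^*}-\frac1{s^*}.$$

The right side lies in $[\nu/2,2\nu]$, so $\beta=\Theta(\nu)$. The vector

$$q:=(\nabla F(x^*),\beta,\tau),\qquad\tau:=\check a-\beta/2, \tag{6}$$

is orthogonal to both $w_0$ and $z^*:=(x^*,s^*,t^*)$.

If $t^*>0$, then $q=\mu c+g_{z^*}$ for $\mu:=\tau+1/t^*-1/(2-t^*)$. This $\mu$ is positive, because

$$\mu(1-t^*)=\langle g_{z^*}-g_{w_0},z^*-w_0\rangle>0 .$$

Hence $z^*=z_\mu$ whenever $\bar Az^*=0$ and $q$ is in the row space of $\bar A$.

### 3.2

Let $\omega_1,\omega_2,\dots$ be the sequence $1,2,3,4,9,16,25,\dots$, consisting of the squares together with 2 and 3. Note that $j^2/4\le\omega_j\le j^2$.

**Lemma 3.1** *If $p(0)=1$ and $\deg p<d$, then $\sum_{j=1}^dj^{-4}p(\omega_j)^2=\Omega(1)$.*

**Proof:** See Subsection 3.3. □

**Proof of Theorem 1.2:** We first build a system whose Newton matrix has eigenvalues $\omega_j/T^2$. We then mix its equations so that the solution of (1) involves all of them.

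*The central point.* Let $\hat x$ attain $W:=W_\phi(T)$, and let $J:=\lfloor n/4\rfloor=\Theta(\nu)$. Of two disjoint sets of $2J$ orthant coordinates, one carries at most half of the axes at $\hat x$ of length at least $W/T$. Split off that set, writing $X=X_1\times\mathbb R^J\times\mathbb R^J$. At least $W/2$ such axes belong to $X_1$.

Define

$$x^*:=(\hat x_1/2,\xi,\xi),\qquad\xi_j:=\min\{j,\sqrt\nu\}/(8T).$$

Then $\|x^*\|^2\le\frac13$, $\lambda:=\lambda(x^*)\le3$, and $\|\nabla F(x^*)\|=O(T)$. For small $c_2$, Subsection 3.1 supplies $z^*$, $q$ and $\mu$. By (4) and the Cauchy–Schwarz inequality,

$$G:=\|q\|^*_{z^*}\ge(\nu-1)/\sqrt{\nu+2}.$$

*The equations.* Let $D:=(\nabla^2\phi(x^*)+\lambda I)^{-1}$, and let $D_1$ be its block on $X_1$. By homogeneity,

$$\langle v,D_1v\rangle\ge(W/2T)^2\|v\|^2$$

on a subspace of $X_1$ of dimension at least $W/2$. Put $d:=\lceil W/2\rceil-3$. In that subspace choose $a_1,\dots,a_d$ with $\langle a_i,D_1a_j\rangle=\delta_{ij}$, all orthogonal to the $X_1$-components of $x^*$, $Dx^*$ and $\check x$.

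Set $\sigma_0:=G/T$ and $\sigma_j:=\sqrt{\omega_j}/T$. Let $R$ have rows

$$r_0:=-q/T,\qquad r_j:=\big((\theta_ja_j,\,\epsilon_j,\,-\epsilon_j),0,0\big)\quad(1\le j\le d).$$

Here $\epsilon_j$ is the $j$th unit vector of $\mathbb R^J$ if $j\le J$, and is zero otherwise. The number $\theta_j\in[0,\sigma_j]$ is chosen so that $\langle r_j,Dr_j\rangle=\sigma_j^2$, where we identify $r_j$ with its $x$-component. This is possible because $2\xi_j^2\le\sigma_j^2$.

By symmetry, $\check x$ has equal orthant coordinates. Thus, for $j\ge1$, $r_j$ is orthogonal to $x^*$, $Dx^*$ and $\check x$. It follows that $Rw_0=Rz^*=0$ and $H_{z^*}^{-1}r_j=Dr_j$. Since $D\nabla F(x^*)=-x^*+2\lambda Dx^*$, we obtain

$$RH_{z^*}^{-1}R^T=S^2,\qquad S:=\operatorname{diag}(\sigma_0,\dots,\sigma_d).$$

For the system defined by $R$, we have $z_\mu=z^*$ and $y_\mu=Te_0$, where $e_0$ is the first coordinate vector of $Y=\mathbb R^{d+1}$.

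*The condition number.* The data have norm $O(1)$. Indeed, $\theta_j\le W/T$, the map $\alpha\mapsto\sum\alpha_ja_j$ has norm at most $2T/W$, and $\|(\nabla F(x^*),\beta)\|=O(T)$.

Let $\|\delta\|\le\varepsilon\nu/T$, where $\varepsilon$ is a small constant. We solve $R(x,s,0)=\delta$. First add to $x^*$ the vector

$$\sum_{J<j\le d}\delta_j\sigma_j^{-2}Dr_j .$$

Its local norm is at most $2T\|\delta\|/J=O(\varepsilon)$, so the result lies in $C^\circ$. This satisfies the equations with $j>J$ and does not affect the others. Next, for $1\le j\le\min\{J,d\}$, add $\max\{\delta_j,0\}$ and $\max\{-\delta_j,0\}$ to the two coordinates of the $j$th pair.

The resulting $x\in C^\circ$ has norm $O(1)$ and satisfies equations $1,\dots,d$. Moreover, $\langle\nabla F(x^*),x-x^*\rangle=O(\varepsilon\nu)$. Equation 0 therefore reads

$$\beta s=a+O(\varepsilon\nu), \tag{7}$$

and its solution is positive and $O(1)$. After scaling $(x,s)$ by a constant, (3) gives $\rho=\Omega(\nu/T)$.

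*Mixing the equations.* Let $u$ be the unit vector proportional to $(0,1,2^{-2},\dots,d^{-2})$, and let $B$ be a large constant. For large $\nu$ we have $G\ge B$. With $\sin\alpha=B/G$, define the rotation

$$U:=I+(\cos\alpha-1)(e_0e_0^T+uu^T)+\sin\alpha\,(ue_0^T-e_0u^T). \tag{8}$$

Put $P:=SUS^{-1}$ and $\bar A:=PR$. We have

$$\|Su\|=O(1/T),\qquad\|S^{-1}u\|=O(T),\qquad\sigma_0=G/T .$$

Substitution in (8) shows that $\|P\|$ and $\|P^{-1}\|$ are $O(1)$. Hence $\kappa=O(T/\nu)$. For the new system,

$$M_{z^*}=S^2,\qquad Sy_\mu=GUe_0=G\cos\alpha\,e_0+Bu .$$

Since $\sigma_1=1/T$ and $\|A\|=\Omega(1)$, Proposition 2.1 also gives $\kappa=\Omega(T/\nu)$.

*The iteration count.* Let $h:=\|c\|^*_{z^*}$. Among the rows of $R$, only $r_0$ has a $t$-component. Hence the solution of (1) at $(z^*,\mu')$ is

$$y=\big(1+(\mu'-\mu)\tau h^2/G^2\big)y_\mu .$$

We have $|\tau|h\le G$ and $\mu h\le G+1\le2G$, so the scalar factor is at least $\frac12$. Consequently,

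$$\|p(M_{z^*})y\|^2_{M_{z^*}}\ge\frac{B^2}8\sum_{j=1}^dj^{-4}p(\omega_j/T^2)^2 .$$

By Lemma 3.1, a universal choice of $B$ makes this exceed one whenever $p(0)=1$ and $\deg p<d$. Thus $N_1(z_\mu,\mu')\ge d$. □

### 3.3

**Proof of Lemma 3.1:** Lagrange interpolation gives

$$1\le\sum_{j=1}^dL_j|p(\omega_j)|,\qquad L_j:=\prod_{i\le d,\ i\ne j}\frac{\omega_i}{|\omega_i-\omega_j|}.$$

By the Cauchy–Schwarz inequality, it suffices to show that $L_j=O(j^{-4})$. This is trivial for $d<4$. For $d\ge4$, put $k:=d-2$. At the node $l^2$, the other squares contribute

$$\prod_{i\le k,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2(k!)^2}{(k-l)!\,(k+l)!}\le2,$$

and the nodes 2 and 3 contribute $6/|(l^2-2)(l^2-3)|=O(l^{-4})$. The weights at $\omega=2,3$ are bounded because $\prod_i|1-\omega/i^2|^{-1}$ converges. □

## 4 Proof of Corollary 1.3

### 4.1

Consider (a), and let $\|x\|<1$. The eigenvalues of $\nabla^2\phi(x)^{-1}$ are the products $\chi_i\chi_j$, $i\le j$, of eigenvalues from a common block of $x$. Their sum is at most $r$, and the sum of their squares is at most one. Hence

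$$d\,h_d(x)^2\le r,\qquad d\,h_d(x)^4\le1.$$

Since $\dim X\le\nu r$, it follows that

$$W_\phi(T)\le\min\{\nu r,\ r^{1/3}T^{2/3},\ T^{4/5}\}.$$

Theorem 1.1 now gives the upper bound.

### 4.2

For the lower bound we pass to a section of $C$. If there are at least two blocks, keep $N':=\lfloor\nu/2r\rfloor$ of them and put $r':=r$. If there is one block, keep a principal submatrix of order $r':=\lfloor r/2\rfloor$ and put $N':=1$. Require all other off-diagonal entries to vanish. The section has the form required by Theorem 1.2, with $N'r'\ge\nu/3$ and $r'\ge r/3$.

A system on the section extends to $X$ by composing $A$ with the orthogonal projection onto the span of the section. This projection preserves positive definiteness, so $\kappa$ is unchanged by (3). At points of the section, $\nabla F$ lies in its span and $\nabla^2F$ leaves the span invariant. Thus $\check x$, the central trajectory, and the equations (1) along it are unchanged.

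Let $T\ge2\nu$, $1\le k\le N'$ and $1\le l\le r'$. Take a diagonal $x$ with $l$ entries equal to $1/(2\sqrt{kl})$ in each of $k$ kept blocks, and with all other diagonal entries equal to $1/(2\sqrt\nu)$. Then $\|x\|<1$ and $\|\nabla\phi(x)\|\le2\nu$. At least $kl^2/2$ axes have length at least $(5kl)^{-1/2}$.

Put

$$\Delta:=\min\{N'r'^2,\ r'^{1/3}T^{2/3},\ T^{4/5}\}.$$

If $\Delta\le r'^2$, choose $k=1$ and $l=\lfloor\sqrt\Delta\rfloor$. Otherwise choose $l=r'$ and $k=\lfloor\Delta/r'^2\rfloor$. In both cases $kl^2\ge\Delta/4$ and $T/\sqrt{kl}\ge\Delta$. The section therefore has $W_\phi(T)\ge\lfloor\Delta/8\rfloor$. Theorem 1.2, with $T$ a small constant multiple of $\nu\kappa$, proves (a).

In (b), the axes are those of the orthant together with $n_0$ axes of length one. For $T\ge2\nu$, $W_\phi(T)$ therefore lies between the maximum and the sum of $\min\{n_0,\lfloor T\rfloor\}$ and the value for the orthant. The latter is $\Theta(\min\{\nu,T^{2/3}\})$ by the case $r=1$. Theorems 1.1 and 1.2 give (b). □

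## 5 Proof of Theorem 1.5

### 5.1

The proof rests on a lower bound for CG that tolerates perturbations of both the matrix and the solution.

Let $Y:=\mathbb R\oplus(\mathbb R^m)^L$. Let $e_0$ be the unit vector of the first summand, and let $\Pi_\ell$ be the projection onto the $\ell$th copy of $\mathbb R^m$. Define

$$S:=\nu^{-1/2}\oplus\bigoplus_{\ell=1}^L2^{-\ell}\operatorname{diag}(2^{3i/m})_{i=1}^m .$$

Let $v\in Y$ have first coordinate zero and all other coordinates $m^{-1/2}$, so that $\|\Pi_\ell v\|=1$. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Proposition 5.1** *Fix $B\ge4$. Let $L$ be sufficiently large in terms of $B$, and let $m$ be sufficiently large in terms of $B,L,\nu$. Suppose $\Gamma=\Gamma_0+K$ is symmetric, where $\Gamma_0=1\oplus\bigoplus_\ell\theta_\ell I$ with $\theta_\ell\in[\frac14,4]$, and*

$$B^{-1}I\preceq\Gamma\preceq BI,\qquad\|Ke_0\|\le B/\sqrt\nu,\qquad\sum_{\ell=1}^L\|K\Pi_\ell\|_1\le B.$$

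*Put $M:=S\Gamma S$, and suppose $\|Sy-v-\alpha e_0\|\le B$ for some $|\alpha|\le\sqrt\nu$. Then CG, applied from zero to the equations with matrix $M$ and solution $y$, needs $\Omega(2^L)$ iterations to reach error one in $\|\cdot\|_M$. The hidden constant depends only on $B$.*

**Proof:** See §6. □

### 5.2

We now construct the system. Put $T:=\nu\bar\kappa$ and $L:=\lfloor\log_2T\rfloor$, so that $L\le\sqrt\nu$. Let $C$ be the product of $L$ cones

$$\{(u_\ell,\xi_\ell)\in\mathbb R\times\mathbb R^m;\ \|\xi_\ell\|\le u_\ell\},$$

with barriers $-\ln(u_\ell^2-\|\xi_\ell\|^2)$, and $\nu-2L$ half-lines. All estimates below are independent of $m\ge2$.

Let $x^*$ have half-line coordinates $1/(4\sqrt\nu)$, and

$$\xi^*_\ell:=0,\qquad u^*_\ell:=\tfrac14\max\big\{2^{-\ell},\ \min\{\nu^{-1/2},\bar\kappa2^{-\ell}\}\big\}.$$

Summing geometric series gives

$$\|x^*\|^2\le\tfrac1{12},\qquad 2^{-\ell}\le4u_\ell^*\le\bar\kappa2^{-\ell},\qquad\sum_\ell(u_\ell^*)^{-2}=O(\nu^2). \tag{9}$$

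Define $s^*$ and $q$ as in Subsection 3.1, with $t^*=0$. Then $\|q\|=O(\nu)$. Set

$$\eta_\ell:=\big(2(u^*_\ell)^{-2}+\lambda(x^*)\big)^{-1/2}=\Theta(u^*_\ell),$$

$$Rw:=\big(-\langle q,w\rangle/\sqrt\nu,\ \xi_1/\eta_1,\dots,\xi_L/\eta_L\big).$$

By symmetry, the $\xi$-components of $\check x$ vanish, so $Rw_0=0$.

Let $U$ be the rotation (8) with $u=v/\sqrt L$ and $\sin\alpha=\sqrt{L/\nu}$, where $0<\alpha<\pi/2$. Note that $1-\cos\alpha\le L/\nu$. Our system is given by

$$\bar A:=SUR .$$

We check that $\kappa=O(\bar\kappa)$. By (9),

$$\|SR\|=O(1),\quad\|Sv\|=O(1),\quad\|R^Te_0\|=O(\sqrt\nu),\quad\|R^Tv\|=O(\nu).$$

Since $\|Se_0\|=\nu^{-1/2}$, (8) gives $\|\bar A\|=O(1)$.

Let $\|\delta\|\le\varepsilon/\bar\kappa$, where $\varepsilon$ is a small constant. The equation $\bar A(x,s,0)=\delta$ means $R(x,s,0)=\delta':=U^TS^{-1}\delta$. Since $\|S^{-1}v\|=O(T)$, (8) gives

$$|\delta'_0|=O(\varepsilon\sqrt\nu),\qquad\|\delta'_\ell\|\le2^\ell\|\delta_\ell\|+O(\varepsilon).$$

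Obtain $x\in C^\circ$ from $x^*$ by setting $\xi_\ell:=\eta_\ell\delta'_\ell$ and $u_\ell:=u^*_\ell+\|\xi_\ell\|$. By (9),

$$\|x-x^*\|=O(\varepsilon),\qquad|\langle\nabla F(x^*),x-x^*\rangle|=O\Big(\sum_\ell\|\delta'_\ell\|\Big)=O(\varepsilon\nu).$$

The remaining equation has the form (7), so its solution $s$ is positive and $O(1)$. By (3), $\rho=\Omega(1/\bar\kappa)$, as required.

### 5.3

**Proposition 5.2** *Let $\mu\ge c_3\nu$, and let $w$ be close to $z_\mu$. Then $t_\mu=\Theta(1/\mu)$, and $M_w$ and the solution $y$ of (1) have the form required in Proposition 5.1, with a universal constant $B$.*

**Proof:** See Subsection 5.4. □

**Proof of Theorem 1.5:** Choose $m$ large enough for Proposition 5.1. The two propositions give $N_1(w,\mu)=\Omega(2^L)=\Omega(T)$. Theorem 1.1 then forces $\kappa=\Omega(\bar\kappa)$, so $\kappa=\Theta(\bar\kappa)$. Since $M_w=S\Gamma S$, the condition number of $M_w^{1/2}$ is $\Omega(2^L)$.

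The function $t_\mu$ is non-increasing, and a point close to $z_\mu$ has $t=\Theta(t_\mu)$. By Proposition 5.2, when $\bar\kappa$ is large a run cannot stop before $\mu=\Omega(\nu\kappa)$. It therefore makes $\Omega(\sqrt\nu\log\kappa)$ steps with $\mu\ge c_3\nu$, each of cost $\Omega(\nu\kappa)$. □

### 5.4

**Proof of Proposition 5.2:** *Locating the trajectory.* The point

$$\hat w:=\big(x^*,\ s^*-\tau/(\beta\mu),\ 1/\mu\big)$$

satisfies $R\hat w=0$. Its $s$-coordinate is at local distance $O(\nu/\mu)$ from $s^*$. Since $\tau=O(\nu)$, (S1) gives

$$\|\mu c+g_{\hat w}-q\|^*_{\hat w}=O(\nu/\mu).$$

By (S3), $\|z_\mu-\hat w\|_{\hat w}=O(\nu/\mu)$.

Write $w=(x,s,t)$. For large $c_3$, it follows that $t$ and $t_\mu$ are $\Theta(1/\mu)$, and that $(x,s)$ is within $\frac12$ of $(x^*,s^*)$ in the local norm at the latter point. In particular, $\|x\|\le\frac23$ and $\lambda:=\lambda(x)=O(1)$. Also,

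$$\sum_\ell\varepsilon_\ell^2\le\tfrac18,\qquad\text{where }\varepsilon_\ell:=\|(u_\ell-u_\ell^*,\xi_\ell)\|/u^*_\ell .$$

Put $\Gamma':=RH_w^{-1}R^T$ and $\Gamma:=U\Gamma'U^T$, so that $M_w=S\Gamma S$.

*The first column of $\Gamma'$.* The compression of $\Gamma'$ to $e_0^\perp$ is the identity when $x=x^*$. By (S1), it lies between $\frac14I$ and $4I$ at $w$.

The vector $q$ differs from $(\nabla F(x),0,0)$ by $O(1)$ in $\|\cdot\|^*_w$. By (4),

$$\nabla^2F(x)\,x=-\nabla F(x)+(2\lambda+\lambda^2\|x\|^2)x.$$

Hence $-H_w^{-1}q$ differs from $(x^*,0,0)$ by $O(1)$ in $\|\cdot\|_w$. In particular, $\|q\|_w^*=O(\sqrt\nu)$, so $\|RH_w^{-1/2}\|=O(1)$. Since $R(x^*,0,0)=ae_0/\sqrt\nu$ and $\Gamma'e_0=-RH_w^{-1}q/\sqrt\nu$, we obtain

$$\|\Gamma'e_0-e_0\|=O(\nu^{-1/2}). \tag{10}$$

For large $\nu$, both $\Gamma'$ and $\Gamma$ therefore lie between $\frac15I$ and $5I$.

*The remaining blocks.* With $D:=(\nabla^2\phi(x)+\lambda I)^{-1}$, we have

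$$\nabla^2F(x)^{-1}=D-k\,(Dx)(Dx)^T,\qquad0\le k\le\lambda^2. \tag{11}$$

Put $\psi(z):=z/(2+\lambda z)$ and $r:=\|\xi_\ell\|$. The $\ell$th block of $D$ has eigenvalues $\psi((u_\ell\pm r)^2)$ on the vectors $(1,\pm\xi_\ell/r)$, and eigenvalue $\psi(u_\ell^2-r^2)$ on their orthogonal complement. (If $r=0$, the block is scalar.) The first two derivatives of $\psi$ are bounded. So the compression of this block to the $\xi_\ell$-coordinates is $\psi(u_\ell^2-r^2)I$ plus a term of rank at most one and norm $O(r^2)$.

Define $\Gamma_0$ by

$$\theta_\ell:=\psi(u_\ell^2-r^2)/\eta_\ell^2=1+O\big(\varepsilon_\ell+(u_\ell^*)^2\big).$$

Then $\sum_\ell(\theta_\ell-1)^2=O(1)$. Applying (S1) to a $\xi_\ell$-direction orthogonal to $\xi_\ell$ shows that $\theta_\ell\in[\frac14,4]$.

The rank-one term just described contributes $O(\varepsilon_\ell^2)$ to $\Gamma'$ in trace norm. The last term of (11) contributes $-k\zeta\zeta^T$ on $e_0^\perp$, where $\|\Pi_\ell\zeta\|=O((u_\ell^*)^2)$. With (9) and (10), this gives

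$$\sum_\ell\|(\Gamma'-\Gamma_0)\Pi_\ell\|_1=O(1),\qquad\|(\Gamma'-I)v\|=O(1). \tag{12}$$

*The rotation.* The operator $\Gamma-\Gamma'$ has rank at most four and norm $O(\sqrt{L/\nu})$. Hence

$$\sum_\ell\|(\Gamma-\Gamma')\Pi_\ell\|_1\le2\sqrt L\,\|\Gamma-\Gamma'\|_2=O(L/\sqrt\nu)=O(1).$$

Thus $K:=\Gamma-\Gamma_0$ satisfies $\sum_\ell\|K\Pi_\ell\|_1=O(1)$. Moreover,

$$Ke_0=U(\Gamma'-I)(\cos\alpha\,e_0-v/\sqrt\nu),$$

which has norm $O(\nu^{-1/2})$ by (10) and (12).

*The solution.* Put $y':=U^TSy$. Since $q=-\sqrt\nu R^Te_0$, equation (1) becomes

$$\Gamma'(y'-\sqrt\nu\,e_0)=R\big(w-\hat w-H_w^{-1}(\mu c+g_w-q)\big).$$

The right side has norm $O(1)$ by (S1). Therefore $Sy$ is within $O(1)$ of $\sqrt\nu\,Ue_0=\sqrt{\nu-L}\,e_0+v$. □

## 6 Proof of Proposition 5.1

### 6.1

In this section constants may depend on $B$. We show that a successful CG polynomial is small outside a set of bounded logarithmic measure. The following lemma then bounds its degree.

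**Lemma 6.1** *Let $p$ have degree $k$, only positive real roots, and $p(0)=1$. Suppose $0<a\le e^{-B'-1}$ and*

$$\int_Z\frac{d\sigma}\sigma\le B',\qquad\text{where }Z:=\{\sigma\in[a,1];\ |p(\sigma^2)|>\tfrac12\}.$$

*Then $k=\Omega(1/a)$, with a constant depending only on $B'$.*

**Proof:** See Subsection 6.2. □

We also need the Kato–Rosenblum theorem [3, Chapter X, §4]. Let $\Lambda,\Lambda_0$ be bounded self-adjoint operators on a complex Hilbert space, with $V:=\Lambda-\Lambda_0$ of trace class. The theorem states that $e^{i\tau\Lambda}e^{-i\tau\Lambda_0}$ converges strongly, as $\tau\to\infty$, on the absolutely continuous subspace of $\Lambda_0$. The limit $\mathcal W$ is an isometry on that subspace and intertwines the spectral projections of $\Lambda_0$ and $\Lambda$.

If the spectral measure of a vector $h$ for $\Lambda_0$ has density at most $\varrho$, one has the accompanying classical estimate

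$$\|\mathcal Wh-h\|^2\le2\int_0^\infty|\langle Ve^{-i\tau\Lambda_0}h,\mathcal We^{-i\tau\Lambda_0}h\rangle|\,d\tau\le4\pi\varrho\|V\|_1. \tag{13}$$

The first inequality follows from $\|\mathcal Wh-h\|^2=2\operatorname{Re}\langle\mathcal Wh-h,\mathcal Wh\rangle$ by integrating the derivative of $e^{i\tau\Lambda}e^{-i\tau\Lambda_0}h$. For the second, expand $V$ in eigenvectors and use the Plancherel bound $\int|\langle e^{-i\tau\Lambda_0}h,h'\rangle|^2d\tau\le2\pi\varrho\|h'\|^2$.

**Proof of Proposition 5.1:** Suppose CG first succeeds at iteration $k\le2^L$, and let $p$ be its error polynomial. The roots of $p$ are Ritz values, so they lie between the extreme eigenvalues of $M$.

*Passing to a continuous spectrum.* Identify $\mathbb R^m$ isometrically with the real step functions on $m$ equal intervals in $L^2((0,3),d\omega/3)$, and complexify. Then $\Pi_\ell v$ is the constant function one. Extend $K$ by zero, $\Gamma_0$ by the same scalars, and $S$ as multiplication by step functions.

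Now replace $S$ on the $\ell$th summand by multiplication by $2^{\omega-\ell}$, keeping $\Gamma$ and the vector $Sy$ fixed. The change in $S$ has norm $O(1/m)$. The norms of $S^{\pm1}$, $\Gamma$ and $Sy$, and the coefficients of $p$, are bounded in terms of $B,L,\nu$ alone. So, for sufficiently large $m$, the new $M$ and $y$ satisfy

$$\|p(M)y\|_M\le2 .$$

We keep the same notation. The bounds assumed in the proposition still hold, and they imply $\|M^{1/2}S^{-1}\|\le\sqrt B$ and $\|M^{-1/2}S\|\le\sqrt B$.

*Removing the large component.* Let $E$ be the spectral projection of $M$ for the set

$$\Sigma:=\{z>0;\ |p(z)|>\tfrac12\}\setminus[\tfrac1{2\nu},\tfrac2\nu].$$

Then $\|EM^{1/2}y\|\le4$. We have $(M-\nu^{-1}I)S^{-1}e_0=SKe_0$, and $|z/(z-\nu^{-1})|\le2$ on $\Sigma$. Therefore

$$\|EM^{1/2}S^{-1}e_0\|\le2\|M^{-1/2}SKe_0\|=O(\nu^{-1/2}).$$

The hypothesis on $Sy$ now gives

$$\|EM^{1/2}S^{-1}v\|=O(1). \tag{14}$$

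*Comparing square roots.* Let $M_0:=S\Gamma_0S$ and $h:=M_0^{1/2}S^{-1}v=\Gamma_0^{1/2}v$. The operator $Q_\ell:=(M^{1/2}-M_0^{1/2})S^{-1}\Pi_\ell$ is the unique bounded solution of

$$M^{1/2}Q_\ell+Q_\ell M_0^{1/2}=M^{1/2}\big(M^{-1/2}SK\Pi_\ell\big).$$

On the space of Hilbert–Schmidt operators, left multiplication by $M^{1/2}$ and right multiplication by $M_0^{1/2}$ commute and are positive definite. It follows that

$$\|Q_\ell\|_2\le\|M^{-1/2}SK\Pi_\ell\|_2\le\sqrt B\,\|K\Pi_\ell\|_1.$$

Summing over $\ell$ and using $\|\Pi_\ell v\|=1$ gives $\|M^{1/2}S^{-1}v-h\|=O(1)$. By (14), $\|Eh\|=O(1)$.

*Comparing spectral projections.* Write $M-M_0=M^{1/2}K'M_0^{1/2}$, where $K':=M^{-1/2}SK\Gamma_0^{-1/2}$ has trace norm $O(1)$. Then

$$\ln M-\ln M_0=\int_0^\infty(M+z)^{-1}M^{1/2}K'M_0^{1/2}(M_0+z)^{-1}dz .$$

For every vector $h'$,

$$\int_0^\infty\|(M+z)^{-1}M^{1/2}h'\|^2dz=\|h'\|^2,$$

and likewise for $M_0$. The singular value expansion of $K'$ and the Cauchy–Schwarz inequality give $\|\ln M-\ln M_0\|_1\le\|K'\|_1=O(1)$.

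The spectral measure of $h$ for $M_0^{1/2}$ is the sum over $\ell$ of the measures

$$\frac{\theta_\ell}{3\ln2}\,\frac{d\sigma}\sigma\quad\text{on}\quad\big(\sqrt{\theta_\ell}\,2^{-\ell},\ 8\sqrt{\theta_\ell}\,2^{-\ell}\big).$$

These intervals have bounded overlap, and the $\ell$th contains $(2^{1-\ell},2^{2-\ell})$. Relative to $d\sigma/\sigma$, the density is thus $O(1)$ everywhere and $\Omega(1)$ almost everywhere on $[2^{1-L},1]$.

Apply (13) to $\ln M$ and $\ln M_0$. If $E_0$ is the spectral projection of $M_0$ for $\Sigma$, then

$$\|E_0h\|=\|E\mathcal Wh\|\le\|Eh\|+\|\mathcal Wh-h\|=O(1).$$

The interval omitted from $\Sigma$ has bounded logarithmic measure. Hence the set

$$\{\sigma\in[2^{1-L},1];\ |p(\sigma^2)|>\tfrac12\}$$

has logarithmic measure $O(1)$. For large $L$, Lemma 6.1 gives $k=\Omega(2^L)$. □

### 6.2

**Proof of Lemma 6.1:** Write $p(\sigma^2)=\prod_{i=1}^k(1-\sigma^2/r_i^2)$, and define

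$$\Phi(\eta):=\frac{\ln p(-\eta^2)}\eta=\frac2\pi\int_0^\infty\frac{\ln|p(\sigma^2)|}{\sigma^2+\eta^2}\,d\sigma . \tag{15}$$

The equality is the Poisson formula, applied to each factor.

We first bound $\Phi(1)$. The set $[e^{-B'-1},1]\setminus Z$ has logarithmic measure at least one, and hence length at least $e^{-B'-1}$. For $\sigma$ in this set,

$$\Phi(1)\le\sum_i\ln\frac{r_i^2+1}{|r_i^2-\sigma^2|}.$$

Each summand is non-negative on $[0,1]$, and its integral there is bounded uniformly in $r_i$. Averaging gives $\Phi(1)=O(k)$.

Now let $a\le\eta\le1$, and split the integral (15).

- On $[0,\eta]$, we have $\ln|p(\sigma^2)|\le\eta\Phi(\eta)$. This part contributes at most $\Phi(\eta)/2$.
- On $[\eta,1]\setminus Z$, the integrand is negative.
- On $[\eta,1]\cap Z$, we have $\ln|p(\sigma^2)|\le\sigma\Phi(\sigma)$.
- On $[1,\infty)$, we have $\ln|p(\sigma^2)|\le\Phi(1)+2k\ln\sigma$. This part contributes $O(k)$.

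Thus

$$\Phi(\eta)\le O(k)+\frac4\pi\int_{Z\cap[\eta,1]}\Phi(\sigma)\frac{d\sigma}\sigma .$$

Gronwall's inequality gives $\Phi(\eta)=O(k)$ throughout $[a,1]$.

Finally, choose $\eta\in[a,e^{B'+1}a]\setminus Z$. Since $|p(\eta^2)|\le\frac12$, we must have $\sum_i\eta^2/r_i^2\ge\frac12$, and so $p(-\eta^2)\ge\frac32$. Therefore $\Phi(\eta)=\Omega(1/a)$, which proves $k=\Omega(1/a)$. □
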